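# RANDOM UPSETS RAISE THE MINIMUM ABSTRACTION SIZE, THEN COLLAPSE IT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A card abstraction makes all hands in a bucket play alike. In one-card poker, the fewest buckets that keep the equilibrium value is called the *width*. Enumeration has found width at most three on ordered decks, and width up to seven on a few intransitive decks that appear to be exceptional. We ask what a *typical* intransitive deck needs. Start from $n$ ordered cards and reverse each comparison independently with probability $p$. For every fixed $0<p<1/4$, the width is $n^{1/2+o(1)}$ with high probability. For $1/4<p\le 1/2$ it is one. Almost every showdown relation therefore needs a single bucket, while almost every slightly noisy order needs polynomially many. The lower bound covers every optimal strategy. At low noise, two well-chosen buckets lose at most $n^{-5/4+o(1)}$, whereas any $o(n/\log n)$ intervals of card rank lose $\Omega(n^{-1/2})$.

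## 1 INTRODUCTION

Bucketing hands by strength presumes that strength is close to a ranking. It is natural to ask what happens when the ranking is mostly right and its errors have no pattern.

Anonymous (2027) made the bucket requirement an exact quantity, the width, and computed it for small games of one-card poker. Ordered decks of up to forty cards have width two or three. Among the 456 seven-card relations, one has width seven, and it loses that width when any comparison is reversed. That paper concludes that high width is rare and needs a special departure from the order.

We test this conclusion on large decks with independent errors. It is right when all relations are weighted equally, and wrong near the order. There are three results.

- **A small rate of upsets forces about $\sqrt n$ buckets.** For fixed $0<p<1/4$, the width is $n^{1/2+o(1)}$ (Theorem 4.2). This is the main theorem.
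- **Above one upset in four, one bucket suffices.** This includes the uniformly random relation (Theorem 4.1).
- **At low noise, rank intervals are poor buckets.** Two unrestricted buckets do better than any $o(n/\log n)$ intervals (Proposition 4.3).

## 2 RELATED WORK

**Abstraction size.** Gilpin & Sandholm (2007) merge hands without loss, and Kroer & Sandholm (2018) bound the loss of a given abstraction. Krityakierne et al. (2024) compute equilibria of von Neumann poker on finite ordered decks. The closest work is Anonymous (2027), from which we take the game, the width and its linear program. We know of no earlier result on the width of a random relation.

**Random games.** Optimal supports have been studied for uniform tournament games (Fisher & Reeves, 1995), symmetric random games (Brandl, 2017) and Gaussian matrices (Jonasson, 2004). Recent work treats the value (Cosson & Massoulié, 2026) and exact ties (Zhou, 2026) in random matrix games. These results do not give the width. Our payoffs are discrete and have a dominant ordered mean. A large support would also be insufficient, because many cards could mix with the same probability.

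**Techniques.** The noise model is that of noisy sorting (Braverman & Mossel, 2008). Summing over supports with a determinant as Jacobian follows McLennan (2005) and Spielman & Teng (2004). Weighing the number of structured vectors against a Littlewood–Offord bound is standard for discrete matrices (Kahn et al., 1995). Proposition 4.3 uses randomized rounding (Raghavan & Thompson, 1987).

## 3 PRELIMINARIES

**The game.** We use the forced-check, raise-free game. Both players ante one unit and receive distinct uniform cards from $\{1,\dots,n\}$. Player 2 checks or bets one unit, and player 1 answers a bet by calling or folding. The matrix $S$ has $s_{cd}=1$ if $c$ beats $d$, $s_{cd}=-1$ if $d$ beats $c$, and zero diagonal.

A *profile* $z=(f,\beta)$ lists player 1's fold probabilities and player 2's bet probabilities. Put $y=\mathbf 1-2f$. Let $A_{dc}=1-2s_{dc}\in\{-1,3\}$ for $c\ne d$, and $A_{cc}=0$. The *slacks* are
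$$G_d(f)=\sum_{c\ne d}(f_c+s_{dc}y_c)=(S\mathbf 1+Af)_d,\qquad H_c(\beta)=(A^\top\beta)_c. \tag{1}$$
They are the gains from betting with $d$ and from calling with $c$. Player 2's expected payoff is $\Phi/(n(n-1))$, where $\Phi(f,\beta)=\beta^\top G(f)$. A profile is an equilibrium exactly when
$$G_d>0\Rightarrow\beta_d=1,\quad G_d<0\Rightarrow\beta_d=0,\quad H_c>0\Rightarrow f_c=0,\quad H_c<0\Rightarrow f_c=1. \tag{2}$$
Any two optimal strategies form an equilibrium. Hence a *strict* equilibrium, one with no zero slack, is pure and is the only equilibrium.

**Definition 3.1** (Width). The *width* $\mathrm w$ is the fewest distinct entries of an optimal $f$. Equivalently, it is the fewest buckets with which player 1 attains the value (Anonymous, 2027, Proposition A.5).

**Definition 3.2** (Noisy order). Independently for each pair of cards, the lower card wins with probability $p\le 1/2$. Write $\rho=1-2p$ and $W=S-\mathbb ES$.

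Throughout, $p$ is fixed, and *whp* means with probability tending to one as $n\to\infty$.

## 4 MAIN RESULTS

A call risks one unit to win three. This is the source of the threshold $1/4$.

**Theorem 4.1** (One bucket). *If $1/4<p\le1/2$, then whp always calling is optimal, so $\mathrm w=1$.*

*Proof.* Let $f=0$, $\sigma=S\mathbf 1$ and $\beta_d=\mathbf 1[\sigma_d>0]$. By (2), it suffices to show that every $H_c(\beta)$ is positive.

Suppose $p<1/2$. By Hoeffding's inequality, whp $\beta$ differs from the indicator of the top half of the deck in $O(\sqrt n\log n)$ places. Applying the inequality again to that fixed indicator gives $H_c\ge(1-2\rho)n/2-o(n)>0$ for all $c$.

Suppose $p=1/2$. Whp every $|\sigma_d|\le\sqrt n\log n$. By Markov's inequality, whp at most $n^{0.6}$ cards have $|\sigma_d|\le1$, and at least half have $|\sigma_d|\ge n^{0.4}$. Since $\sum_d\sigma_d=0$, it follows that $\sum_d\beta_d\ge n^{0.8}$. The vector $(\mathbf 1[\sigma_d-s_{dc}>0])_{d\ne c}$ is independent of the comparisons involving $c$, and differs from $\beta$ only where $|\sigma_d|\le1$. Hoeffding's inequality now gives $H_c\ge n^{0.8}-O(n^{0.6})$ for all $c$. □

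**Theorem 4.2** (The square-root law). *If $0<p<1/4$ and $\epsilon>0$, then whp*
$$n^{1/2-\epsilon}\le\mathrm w\le n^{1/2+\epsilon}.$$

The proof is in Appendix A. A rough count explains the exponent. Noise moves each slack by about $\sqrt n$. On the order of $n$ calling cards and $\sqrt n$ betting cards lie that close to indifference. Making $m$ cards of each kind exactly indifferent has weight about $\binom nm\binom{\sqrt n}m\,m!\,n^{-m}$, where $m!$ is a typical squared determinant. This weight peaks at $m$ of order $\sqrt n$.

The proof has to justify this count for integer payoffs, where ties occur and optimal strategies need not be unique. It must also show that the mixing probabilities are distinct. Both tasks use one comparison. We shift the slacks until the equilibrium becomes pure, and bound how much probability the shift can cost.

**Tolerance.** The *loss* of a partition is the equilibrium value minus the best payoff player 1 can guarantee with $f$ constant on its blocks.

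**Proposition 4.3** (Two buckets against many intervals). *Let $0<p<1/4$. Whp some partition into two blocks has loss at most $n^{-5/4+o(1)}$. If $k=o(n/\log n)$, then whp every partition into $k$ rank intervals has loss $\Omega(n^{-1/2})$.*

The proof is at the end of Appendix A.

## 5 CONCLUSION

High width needs no special construction. Any fixed positive rate of independent upsets below one quarter produces it, and a rate between one quarter and one half removes it. The additional buckets are needed for exactness but add little value. Most of what rank intervals lose is recovered by choosing two buckets well.

We have not settled the case $p=1/4$ or removed the factor $n^{o(1)}$. The results concern player 1 in the game without raises.

## A TECHNICAL PROOFS

Fix $0<p<1/4$, so $1/2<\rho<1$. The letters $C$ and $\gamma$ denote large and small positive constants that may change between lines. Unmarked norms are Euclidean or operator norms. Whp $\|W\|\le C_0\sqrt n$ (Vershynin, 2018, Theorem 4.4.5, applied to each triangle of $W$). Put $\Lambda=\exp((\log n)^{2/3})=n^{o(1)}$.

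### Reduction to the middle of the deck

A bar means that $S$ is replaced by $\mathbb ES$. Thus $G=\bar G+Wy$, $H=\bar H+2W\beta$ and $|\Phi-\bar\Phi|\le n\|W\|$. From (1),
$$\begin{aligned}\bar G_{d+1}-\bar G_d&=(\rho-\tfrac12)y_d+(\rho+\tfrac12)y_{d+1},\\ \bar H_{c+1}-\bar H_c&=(2\rho+1)\beta_c+(2\rho-1)\beta_{c+1}.\end{aligned} \tag{3}$$
Set $\kappa=1/(2+8\rho^2)$, $a=\kappa(2\rho-1)n$ and $b=n-\kappa(2\rho+1)n$. Then $b-a\ge n/2$. Let $f^*$ fold exactly the cards up to $(a+b)/2$, and let $\beta^*$ bet exactly the cards outside $(a,b]$. Substitution gives
$$\begin{aligned}\bar G_d(f^*)&=2\rho\max(a-d,\,d-b)+O(1),\\ \bar H_c(\beta^*)&=4\rho\big((c-b)_+-(a-c)_+\big)+O(1).\end{aligned} \tag{4}$$
Let $I$ be the set of cards within $n/8$ of $(a+b)/2$.

**Offsets.** Call the lowest and the highest $h=\lfloor a/2\rfloor$ cards *anchors*. Force all anchors to bet, the low ones to fold and the high ones to call. Let $D$ be the remaining cards and $T$ the tournament on them.

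For $c\in D$, let $X_c$ count the high anchors that $c$ beats, and $Y_c$ the low anchors that beat $c$. These are independent $\mathrm{Bin}(h,p)$ variables, independent of $T$. The slacks on $D$ are
$$\Gamma=(G,H)=\xi+\Psi_T(z),\qquad \xi_c=(2X_c+2Y_c-h,\ 4X_c-4Y_c+2h),$$
where $\Psi_T$ consists of the sums (1) restricted to $D$. The second coordinate of $\xi_c$ is fixed modulo 4, and its value fixes the first coordinate modulo 4.

The formula for $\Gamma$ defines a zero-sum *reduced game* $(T,\xi)$ for any real offsets $\xi=(\xi^G,\xi^H)$. Put $\tilde\xi=\xi-\mathbb E\xi$. By the Hoeffding and Bernstein inequalities, whp
$$\max_c\|\tilde\xi_c\|\le\sqrt n\log n,\qquad\sum_{c\in L}\|\tilde\xi_c\|^2=O(n^{3/2}) \tag{5}$$
for every interval $L\subseteq D$ of $\lceil\sqrt n\rceil$ cards.

**The basic equilibrium.** In the reduced game, player 1 minimizes $f^\top\xi^H+\sum_du_d^+$ subject to $G(f)=u^+-u^-$, $u^\pm\ge0$ and $0\le f\le1$. Fix a vector $\omega$ whose entries are linearly independent over $\mathbb Q$, and replace $\xi^H$ by $\xi^H+t\omega$. Some simplex basis is optimal along a sequence $t\downarrow0$, and hence at $t=0$. Choose one as a function of $(T,\xi)$.

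This basis gives an equilibrium $z=(f,\beta)$ and sets $Q,R\subseteq D$ of a common size $m$, with the following properties.

- The matrix $A_{QR}$ is nonsingular, $G_Q=0$ and $H_R=0$.
- The vector $\beta$ is pure off $Q$, and $f$ is pure off $R$.
- For $c\notin R$, we have $f_c=0$ exactly when $H_c+t\tau_c>0$ for small $t>0$. Here $\tau_c=\omega_c-A_{Qc}^\top A_{QR}^{-\top}\omega_R$ is nonzero and is determined by $T,Q,R$.

A *tie* is a card $c\in D\setminus R$ with $H_c=0$. We extend $z$ to the anchors by their forced actions.

**Lemma A.1** (Shape). *Whp:*

*(a) $\|\beta-\beta^*\|_1=O(n^{3/4})$;*

*(b) $\sum_{c\in I}H_c^2=O(n^2)$;*

*(c) $\bar G(f)=O(\sqrt n)$ on some interval of $\lceil\sqrt n\rceil$ cards in $D$;*

*(d) $z$ is an equilibrium of the full game, and $G_c,|H_c|\ge\gamma n$ at every anchor.*

*Proof.* For every $f'$ respecting the anchors, the saddle inequalities give
$$\bar\Phi(f,\beta^*)\le\bar\Phi(f',\beta)+O(n^{3/2}).\tag{6}$$
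With $v=\bar\Phi(f^*,\beta^*)$, formula (4) gives
$$\begin{aligned}\bar\Phi(f,\beta^*)&=v+\textstyle\sum_c|f_c-f_c^*|\,|\bar H_c(\beta^*)|+O(n),\\ \bar\Phi(f^*,\beta)&=v-\textstyle\sum_d|\beta_d-\beta_d^*|\,|\bar G_d(f^*)|+O(n).\end{aligned}$$
Taking $f'=f^*$ shows that both sums are $O(n^{3/2})$. Treating the cards within $n^{3/4}$ of $a$ or $b$ separately, we obtain (a) and
$$\sum_{d\in I}\beta_d=O(\sqrt n),\qquad\sum_{c\notin(a,b]}|f_c-f_c^*|=O(n^{3/4}).\tag{7}$$

By (3) and (7), $\bar H(\beta)$ varies by $O(\sqrt n)$ on $I$. In (6), let $f'$ be $f^*$ flipped on either half of $I$. This shows that the mean of $\bar H(\beta)$ is at most $C\sqrt n$ on the lower half and at least $-C\sqrt n$ on the upper half. So $\bar H(\beta)=O(\sqrt n)$ on $I$. Since $\|W\beta\|=O(n)$, (b) follows.

By (a) and (4), $\bar H(\beta)\le-\gamma n$ on low anchors and $\bar H(\beta)\ge\gamma n$ on high ones. Only $O(\sqrt n)$ cards have $|(Wy)_d|>n^{3/4}$. So by (a), one of the $n^{0.8}$ cards just below $a$ has $\beta_d>0$ and $\bar G_d(f)\ge-n^{3/4}$. Then (3) and (7) give $\bar G(f)\ge\gamma n$ on low anchors. The same argument above $b$ covers high anchors.

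By (7), most cards of $I$ have $G_d\le0$, so one of them has $\bar G_d\le C\sqrt n$. As $\bar G$ is 2-Lipschitz and at least $\gamma n$ on the anchors, (c) follows.

Finally, condition on $(T,\xi)$, which fixes $z$. The entries of an anchor's row of $W$ remain independent, with means $O(\log n/\sqrt n)$ by (5). Hoeffding's inequality gives $(Wy)_c,(W\beta)_c=O(\sqrt n\log n)$ at all anchors. Together with (2), this proves (d). □

In particular, $\mathrm w\le m+2$ whp.

### Three elementary estimates

**Lemma A.2** (Determinants). *There are constants $\eta,\gamma>0$ such that whp the following holds. For every $Q'\subseteq D$ of size $j\le n/\log^2n$, and every $I'\subseteq I$ omitting at most $\eta n$ cards,*
$$\sum_{R'\subseteq I',\,|R'|=j}\det(A_{Q'R'})^2\ge(\gamma n)^j.$$

*Proof.* Fix $Q'$ and a unit vector $u$. The variables $u^\top A_{Q'c}$, for $c\in I\setminus Q'$, are independent. They have variance $16p(1-p)$ and bounded fourth central moments. By the Paley–Zygmund and Chernoff inequalities, at least $2\eta n$ of them exceed a positive constant in absolute value, except with probability $e^{-\Omega(n)}$.

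A union bound over $Q'$ and a $1/n$-net of unit vectors costs $e^{o(n)}$. Hence all eigenvalues of $A_{Q'I'}A_{Q'I'}^\top$ are at least $\gamma n$. The Cauchy–Binet formula finishes the proof. □

Call $T$ *good* if it has this property and $\|W_{DD}\|\le C_0\sqrt n$.

When $A_{QR}$ is nonsingular, call $f_R\in[0,1]^R$ *admissible* if $A_{QR}f_R$ is integral. Call $\beta_Q\in[0,1]^Q$ admissible if $A_{QR}^\top\beta_Q$ is integral. Both parts of the basic equilibrium are admissible.

**Lemma A.3** (Counting). *A cube of side $m^{-1/2}$ contains at most $8^m$ admissible vectors of either kind. So there are at most $(16\sqrt m)^m$ of each kind.*

*Proof.* A translate of $P=A_{QR}[0,m^{-1/2}]^m$ contains at most $\mathrm{vol}(P+[0,1]^m)$ integer points. This volume is the sum of the absolute values of all minors of $m^{-1/2}A_{QR}$. By Hadamard's inequality, it is at most $\sum_j\binom mj^23^j\le8^m$. The same argument applies to the transpose. □

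**Lemma A.4** (Integer sums). *Let $x_i\in[0,1]$ take at least $k$ values. Let $\alpha_i\in\{-1,3\}$ be independent, taking each value with probability at least $p$. Then $\Pr(\sum_i\alpha_ix_i\in t+\mathbb Z)\le C/\sqrt k$ for every real $t$.*

*Proof.* Sort $k$ distinct values and pair neighbours. The $\lfloor k/20\rfloor$ closest pairs have total gap at most $1/10$. For each of them, the law of $(\alpha_i,\alpha_{i'})$ is a mixture that gives weight $2p^2$ to a fair choice between $(-1,3)$ and $(3,-1)$. Except with probability $e^{-\Omega(k)}$, there are $g=\Omega(k)$ pairs using this component.

Condition on everything but these fair choices. The sum now ranges over an interval shorter than one, which meets $t+\mathbb Z$ at most once. A sum of $g$ nonzero reals with independent fair signs takes any given value with probability $O(g^{-1/2})$ (Erdős, 1945). □

### Comparison with Gaussian offsets

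Let $\mu$ be the mass function of $\xi$, and $\phi$ the Gaussian density with the same mean and covariance. We write $\phi(E)$ for the measure of a set $E$. Whp
$$\mu(\xi)\le e^{O(\log^4n)}\,16^{|D|}\phi(\xi).\tag{8}$$
Here 16 is the Jacobian of $(X_c,Y_c)\mapsto\xi_c$. To verify (8), apply Stirling's formula at a standardized value $|u|\le\log n$. The log ratio of binomial mass to normal density is a constant multiple of $(u^3-3u)/\sqrt h$, plus $O((1+u^4)/n)$. The first term has mean and variance $O(1/n)$. Sum over the $2|D|$ variables and use Chebyshev's inequality.

Let $n^{0.4}\le M\le n$. An *$M$-move* is a vector
$$\Delta=v+\Psi_T(z')-\Psi_T(z''),$$
where $z',z''$ agree off a set $L$ of at most $3M$ cards, $v$ is supported on $L$, and $\|v\|^2=O(nM)$.

Let $\Theta_M$ consist of the pairs of integer step functions on $D$ with at most $C\sqrt M$ steps and absolute values at most $CM$. Then $|\Theta_M|\le e^M$. Let $\phi_M$ be the average of $\phi(\cdot-\theta)$ over $\theta\in\Theta_M$. Put $\zeta=\nabla\log\phi(\xi)$.

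**Lemma A.5** (Moves are cheap). *Fix a good $T$, and draw $\xi$ from $\mu$ or $\phi$. With probability at least $1-n^{-M}$, every $M$-move $\Delta$ and every $r$ with $\|r\|_\infty\le4$ satisfy*
$$\phi_M(\xi+\Delta+r)\ge\exp\big(\langle\zeta,r\rangle-CM\sqrt{\log n}\big)\,\phi(\xi).$$

*Proof.* The part of $\Psi_T(z')-\Psi_T(z'')$ due to $W$ has squared norm $O(nM)$. The remaining part is a pair of step functions that jump only next to $L$, with size and total variation $O(M)$. Some $\theta\in\Theta_M$ approximates it uniformly within $O(\sqrt M)$. So $\|\Delta-\theta\|^2=O(nM)$.

Each component of $\Delta-\theta$ is spanned by $O(M)$ vectors chosen among the columns of $W_{DD}$ and the indicators of initial segments. Thus $\Delta-\theta$ lies in one of $n^{O(M)}$ fixed subspaces of dimension $O(M)$.

Under either law, $\langle\zeta,u\rangle$ is centred and subgaussian with variance proxy $O(\|u\|^2/n)$. Take a $1/2$-net of the unit sphere in each subspace. With probability at least $1-n^{-M}$, we get $|\langle\zeta,u\rangle|\le C\|u\|\sqrt{M\log n/n}$ on all these subspaces. Now apply
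$$\log\phi(\xi+u)\ge\log\phi(\xi)+\langle\zeta,u\rangle-C\|u\|^2/n$$
with $u=\Delta-\theta+r$. □

**Making the equilibrium pure.** Let $Z$ be a set of at most $m$ ties, and put $L=Q\cup R\cup Z$. Call $(Q,R,Z,f_{R\cup Z},\beta_Q)$ the *label*. Obtain a pure profile $z^\circ$ from $z$ by setting $f=0$ on $R\cup Z$ and $\beta=0$ on $Q$. Consider the following box of slacks $\Gamma'=(G',H')$.

- For $d\in Q$, take $G'_d\in(-\sqrt n,0)$.
- For $c\in R\cup Z$, take $H'_c\in(0,\sqrt n)$.
- For other $d$, take $G'_d\in(G_d,G_d+4)$ if $\beta_d=1$, and $G'_d\in(G_d-4,G_d)$ if $\beta_d=0$.
- For other $c$, take $H'_c$ in the interval $(4i,4i+4)$, $i\in\mathbb Z$, that contains $H_c+t\tau_c$ for small $t>0$.

Every such $\Gamma'$ makes $z^\circ$ a strict equilibrium. Let $T'$ agree with $T$ on all pairs not contained in $L$, and let its noise matrix satisfy $\|W'_{LL}\|\le C_0\sqrt n$. The *image* of $\xi$ is the set of offsets $\xi'=\Gamma'-\Psi_{T'}(z^\circ)$, as $\Gamma'$ ranges over the box.

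**Lemma A.6** (Purification).

*(a) For fixed $T$, $T'$ and label, distinct $\xi$ have disjoint images.*

*(b) Whp, for all $Z$, all $T'$ and all integers $M$ with $\max(m,n^{0.4})\le M\le n$,*
$$\mu(\xi)\le n^{o(M)-m-|Z|/2}\,\phi_M(\text{image}).$$

*Proof.* (a) A point $\xi'$ determines the strict equilibrium $z^\circ$ and its slacks $\Gamma'$. The label then determines $z$, and hence each $H_c$ modulo 4. The box determines $H$, and so $\xi^H$. This fixes each $G_d$ modulo 4, and the box then determines $G$ and $\xi^G$.

(b) Write
$$\xi'-\xi=(\Gamma'-\Gamma)+[\Psi_T(z)-\Psi_T(z^\circ)]+[\Psi_T(z^\circ)-\Psi_{T'}(z^\circ)].$$
The last bracket is supported on $L$ and has squared norm $O(nM)$. So $\xi'-\xi$ is an $M$-move plus the restriction $r$ of $\Gamma'-\Gamma$ to $D\setminus L$, and $\|r\|_\infty\le4$.

The mean $\bar r$ of $r$ over the box is determined by $T,Q,R,Z$ and $\beta$. The tie rule ensures that it does not otherwise depend on $f$. For fixed $T$, Lemmas A.1(a) and A.3 leave $n^{O(M+n^{3/4})}$ possibilities for $\bar r$. A subgaussian union bound shows that whp, for all $M$, all of them satisfy
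$$|\langle\zeta,\bar r\rangle|\le C\sqrt{(M+n^{3/4})\log n}\le M.$$
The box has volume $16^{|D|}(\sqrt n/4)^{2m+|Z|}$. Integrate Lemma A.5 over it, then apply Jensen's inequality and (8). □

From now on we discard the event, of probability $o(1)$, that $T$ is not good or that (5), Lemma A.1(a)–(c) or Lemma A.6(b) fails.

Under $\Pr_M$, let $T$ have its usual law and let the offsets be drawn independently from $\phi_M$. Suppose that an event $\mathcal E$ implies $m\le M$, and that its images for $Z=\varnothing$ and $T'=T$ lie in an event $\mathcal E'$. By Lemma A.3, each $T$ has at most $(Cn^2)^m$ such labels of size $m$. Summing Lemma A.6 over them gives
$$\Pr(\mathcal E)\le n^{3M}\Pr\nolimits_M(\mathcal E').\tag{9}$$

### Strict equilibria under Gaussian offsets

For a profile on $D$, define its noise $N_c\ge0$ by $N_c^2=(W_{DD}y)_c^2+(W_{DD}\beta)_c^2$.

**Lemma A.7** (Noise is spread out). *Fix a nonempty $L\subseteq D$ and $t>0$. Under $\Pr_M$, the probability that $T$ is good and there is a strict equilibrium with $\sum_{c\in L}N_c^2\ge nt$ is at most $e^{C|L|-\gamma t}$.*

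*Proof.* Fix $\theta$ and one of the $4^{|L|}$ pure profiles on $L$. On $U=D\setminus L$, the equilibrium is the unique strict equilibrium of the game on $U$ with shifted offsets. The shift is a deterministic vector plus $\Delta=(W_{UL}y_L,\,2W_{UL}\beta_L)$. For good $T$, we have $\|\Delta\|^2=O(n|L|)$.

For fixed $T$ and any set $E$, the Cauchy–Schwarz inequality gives
$$\phi(E-\Delta)\le e^{C\|\Delta\|^2/n}\phi(E)^{1/2}.$$
By Jensen's inequality over $T$, it therefore suffices to prove the bound with $\Delta$ removed.

The profile on $U$ is then independent of $W_{LU}$. Given that profile, the variables $\big((W_{cU}y_U)^2+(W_{cU}\beta_U)^2\big)/n$, for $c\in L$, are independent and uniformly subexponential. Their sum exceeds any $s$ with probability at most $e^{C|L|-\gamma s}$. The comparisons inside $L$ add a vector of squared norm $O(n|L|)$, which only changes the constants. □

**Lemma A.8** (Near indifference forces mixing). *Fix $K$, and let $n^{0.4}\le j\le n/\log^2n$. Under $\Pr_M$, the following event has probability at most $e^{-j}$: the tournament $T$ is good, and there is a strict equilibrium with*

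- *$|G_d|\le K\sqrt n$ for at least $\Lambda j$ cards, and*
- *$|H_c|\le K\sqrt n$ for all but $\eta n$ cards of $I$.*

*Proof.* Fix $T$ and $\theta$, and translate $\phi$ and $\phi_j$ by $\theta$. Let $E$ be the event, less the set of probability at most $n^{-j}$ on which Lemma A.5 fails for $j$-moves. Parametrize $E$ by the slacks $\Gamma$, whose signs determine the equilibrium.

Fix $j$-sets $Q',R'$ with $A_{Q'R'}$ nonsingular. Let $E_{Q'R'}$ be the part of $E$ on which all entries of $G_{Q'}$ and $H_{R'}$ have absolute value at most $K\sqrt n$. Replace those $2j$ slacks by zero, keep the other slacks, and replace $(\beta_{Q'},f_{R'})$ by any point of $(0,1)^{2j}$. The offsets $\xi'$ that realize these new data differ from the old ones by a $j$-move.

By (2) and nonsingularity, the new profile is the only equilibrium of $(T,\xi')$. So the map from the retained slacks and $(\beta_{Q'},f_{R'})$ to $\xi'$ is injective, and its ranges $\Omega_{Q'R'}$ are disjoint for different pairs $(Q',R')$. The map is piecewise affine with Jacobian $\det(A_{Q'R'})^2$. Integrating Lemma A.5 gives
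$$\det(A_{Q'R'})^2\,\phi(E_{Q'R'})\le e^{Cj\sqrt{\log n}}(2K\sqrt n)^{2j}\,\phi_j(\Omega_{Q'R'}).$$
Sum over $Q'$ and $R'$. By Lemma A.2, the left sides total at least $\Lambda^j(\gamma n)^j\phi(E)$. Hence $\phi(E)\le(e^{C\sqrt{\log n}}/\Lambda)^j\le e^{-2j}$. □

### The size of the basis

Put $\chi=3\sqrt n\log n$. Call $c\in D$ *exceptional* if $|G_c-\bar G_c|$ or $|H_c-\bar H_c|$ exceeds $\chi$ at the basic equilibrium.

**Lemma A.9** (The basis is large). *Whp:*

*(a) $m>\sqrt n/\Lambda^2$;*

*(b) at most $\Lambda^2m$ cards of $D$ have $|G_d|\le\sqrt n$;*

*(c) only $O(m/\log n)$ cards are exceptional.*

*Proof.* Passing to an image changes each slack by at most $\sqrt n$, and changes $N$ by $O(\sqrt{nm})$ in norm. By Lemma A.1(b), every image meets the condition on $H$ in Lemma A.8 once $K$ is large.

(a) Suppose $m\le M=\lfloor\sqrt n/\Lambda^2\rfloor$. Apply Lemma A.7 with $t=C\sqrt n$ to all intervals of $\lceil\sqrt n\rceil$ cards, and use (9). Outside probability $n^{3M+1}e^{-\sqrt n}=o(1)$, the interval of Lemma A.1(c) has $\sum N_c^2=O(n^{3/2})$.

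On $D$ we have $G=\bar G+W_{DD}y+\tilde\xi^G$. By (5), half the cards of that interval then have $|G_d|=O(\sqrt n)$. Lemma A.8 with $j=\lfloor\sqrt n/(2\Lambda)\rfloor$ and (9) bound the probability of this by $n^{3M}e^{-j}=o(1)$.

For the other two parts, fix a value $m>\sqrt n/\Lambda^2$ and take $M=m$.

(b) Failure requires $\Lambda^2m<n$, so Lemma A.8 applies with $j=\lfloor\Lambda m\rfloor$. By (9), failure has probability at most $n^{3m}e^{-j}\le n^{-m}$.

(c) By (5), an exceptional card has $N_c>\sqrt n\log n$. Suppose there are $\ell=\lceil C_1m/\log n\rceil$ such cards. In the image, they satisfy $\sum N_c^2\ge n\ell\log^2n/4$. By Lemma A.7 and (9), this has probability at most $n^{3m+\ell}e^{C\ell-\gamma\ell\log^2n}$, which is at most $n^{-m}$ for large $C_1$.

Summing over $m$ finishes the proof. □

Now consider all triples $(Q,R,Z)$ with $|Q|=|R|=m>\sqrt n/\Lambda^2$, $Z\cap R=\varnothing$ and $|Z|=q\le m$. A *family* assigns to each triple a set $\mathcal B$ of admissible pairs $(f_R,\beta_Q)$. The set may depend on the comparisons inside $Q\cup R\cup Z$, and on no others.

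The family is *thin* if there is a constant $\gamma>0$ such that, for all $m$, $q$ and $Q$, the mean of $|\mathcal B|$ over $T$ and uniform $(R,Z)$ is at most $m^{(1-\gamma)m}$. For comparison, Lemma A.3 allows $C^mm^m$ admissible pairs in all.

**Lemma A.10** (Thin families are avoided). *Fix a thin family. Whp there is no set $Z$ of at most $m$ ties for which the basic pair $(f_R,\beta_Q)$ lies in $\mathcal B(Q,R,Z)$.*

*Proof.* Work on the event of Lemma A.9, and fix $(Q,R,Z)$. Let $E_Q$ be the event that there is a strict equilibrium whose set $\{d:|G_d|\le\sqrt n\}$ contains $Q$ and has size at most $\Lambda^2m$. Every image lies in $E_Q$, because the box only increases $|G_d|$.

Obtain $T'$ by resampling the comparisons inside $L=Q\cup R\cup Z$. It meets the norm condition with probability at least $1/2$, and it is independent of $\mathcal B$. Sum Lemma A.6 over the at most $2^q|\mathcal B|$ labels, and average over $T$ and $T'$. The triple contributes probability at most
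$$n^{o(m)-m-q/2}\;\mathbb E|\mathcal B|\;\Pr\nolimits_m(E_Q).$$
Since $m>\sqrt n/\Lambda^2$, the number of pairs $(R,Z)$ is at most $\binom nm\binom nq\le n^{m+q/2+o(m)}m^{-m}$. Also $\sum_Q\Pr_m(E_Q)\le(e\Lambda^2)^m=n^{o(m)}$. The total for given $m$ and $q$ is thus at most $n^{o(m)}m^{-\gamma m}$, and these bounds sum to $o(1)$. □

### Proof of Theorem 4.2

Fix a small $\epsilon>0$ and put $\delta=\epsilon/32$. Each step applies Lemma A.10 or an earlier step, and each conclusion holds whp.

**Step 1: the betting probabilities are spread out.** We claim that at most $\delta m$ entries of $\beta_Q$ lie within $m^{-\delta}$ of $\{0,1\}$, and that $\beta_Q$ takes more than $m^{1/4}$ values.

The vectors violating the first claim are covered by $C^mm^{m/2-\delta^2m}$ cubes of side $m^{-1/2}$. Those violating the second are covered by $C^mm^{m/4}$ such cubes. By Lemma A.3, both families are thin.

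**Step 2: the upper bound.** By (3), $\bar H$ is nondecreasing. So $D$ splits into three intervals, on which $\bar H<-\chi$, $|\bar H|\le\chi$ and $\bar H>\chi$.

On the middle interval, (3) gives $\sum\beta_d\le\chi+1$. By Step 1, this interval contains at most $\delta m+m^\delta(\chi+1)$ cards of $Q$.

On the upper interval, every unexceptional card has $H_c>0$, and so $y_c=1$. For $d<d'$ in it, (3) and Lemma A.9(c) give
$$\bar G_{d'}-\bar G_d\ge2\rho(d'-d)-O(m/\log n).$$
Unexceptional cards of $Q$ have $|\bar G_d|\le\chi$. So this interval contains $O(\chi+m/\log n)$ cards of $Q$. The same holds for the lower interval, where unexceptional cards have $y_c=-1$.

Adding the three counts gives $m^{1-\delta}=O(\chi)$. Since $\epsilon$ is arbitrary, $\mathrm w\le m+2\le n^{1/2+o(1)}$.

**Step 3: the overlap is small.** We claim that $|Q\cap(R\cup Z)|\le\delta m$ for every set $Z$ of at most $m$ ties. By Step 2, we may assume $m\le n^{0.6}$. The fraction of pairs $(R,Z)$ that violate the claim is at most $2^m(2m/|D|)^{\delta m}$. The family of all admissible pairs on such triples is therefore thin.

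**Step 4: there are at most $2\delta m$ ties.** Otherwise, take a set $Z$ of $\lceil2\delta m\rceil$ ties. By Step 3, $|Z\setminus Q|\ge\delta m$. Each $c\in Z\setminus Q$ has $A_{Qc}^\top\beta_Q\in\mathbb Z$, because $H_c=0$.

For a fixed triple, these columns $A_{Qc}$ are independent of one another and of $A_{QR}$. By Lemma A.4, an admissible $\beta_Q$ with more than $m^{1/4}$ values passes all these tests with probability at most $(Cm^{-1/8})^{\delta m}$. The pairs that pass form a thin family, and Step 1 completes the claim.

**Step 5: the lower bound.** Suppose that an optimal $f'$ of the full game takes at most $m^{1-\epsilon}$ values. Let $Z$ be the set of all ties, and $Q_0=\{d:0<\beta_d<1\}$. By the preceding steps,
$$|Q_0|\ge(1-\delta)m,\qquad|Z|\le2\delta m,\qquad|Q\cap R|\le\delta m.\tag{10}$$
By Lemma A.1(d), $(f',\beta)$ is an equilibrium. So $f'=f$ off $R\cup Z$, and $G_{Q_0}(f')=0$. The restriction $x=f'_{R\cup Z}$ therefore satisfies
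$$A_{Q_0,R\cup Z}\,x=A_{Q_0R}f_R+A_{Q_0Z}f_Z\in\mathbb Z^{Q_0}.\tag{11}$$

Let $\mathcal B(Q,R,Z)$ consist of the admissible pairs for which (10) and (11) hold with some $Q_0\subseteq Q$, some $f_Z\in\{0,1\}^Z$ and some $x\in[0,1]^{R\cup Z}$ taking at most $m^{1-\epsilon}$ values. It remains to show that this family is thin.

Fix the triple and the number $k\le m^{1-\epsilon}$ of values that $x$ takes on $R\setminus Q$. Record the following data.

1. Record $Q_0$, $f_Z$ and the level sets of $x$ on $R\setminus Q$. There are at most $(4k)^m$ choices. The vectors on $R\cup Z$ that are constant on these level sets form a space $V$ of dimension at most $k+3\delta m\le4\delta m$.
2. Record a set $Q_1\subseteq Q_0$ of at most $4\delta m$ rows whose restrictions to $V$ span those of all rows in $Q_0$. There are at most $2^m$ choices.
3. Record the integers $u=A_{Q_1,R\cup Z}\,x$ and the entries of $A_{QR}f_R$ on $Q\setminus Q_0$. There are at most $(Cm)^{5\delta m}$ choices.

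Given $T$, these data determine $A_{QR}f_R$ through (11), and hence determine $f_R$.

We now bound the probability that fixed data occur. Reveal every comparison except those between $Q_0\setminus Q_1$ and $R\setminus Q$. This reveals the rows in $Q_1$. Using only what is revealed, choose $x'\in V\cap[0,1]^{R\cup Z}$ that takes $k$ values on $R\setminus Q$ and satisfies $A_{Q_1,R\cup Z}\,x'=u$. If there is no such $x'$, the data do not occur.

If the data do occur, the spanning property gives $A_{Q_0,R\cup Z}\,x'=A_{Q_0,R\cup Z}\,x$, which is integral. The unrevealed entries are independent and occupy at least $(1-5\delta)m$ rows. By Lemma A.4, the probability is at most $C^mk^{-(1-5\delta)m/2}$.

Summing over the data and over $k$, the expected number of possible vectors $f_R$ is at most
$$C^m\,m^{5\delta m}\max_{k\le m^{1-\epsilon}}k^{(1+5\delta)m/2}\le C^m\,m^{(1/2-\epsilon/4)m}.$$
There are at most $(16\sqrt m)^m$ choices of $\beta_Q$, so the family is thin. Thus whp $\mathrm w>m^{1-\epsilon}$, and Lemma A.9(a) gives $\mathrm w\ge n^{1/2-\epsilon}$. □

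### Proof of Proposition 4.3

**Two buckets.** Round the entries of $f_R$ independently to $\{0,1\}$, preserving their means. Each $G_d$ changes by a centred sum $\Delta_d$ of $m$ bounded independent terms. Player 2's best payoff, before normalization, is $\sum_d(G_d)_+$. In expectation, its $d$th term rises by at most $\mathbb E\big[|\Delta_d|\,\mathbf 1\{|\Delta_d|>|G_d|\}\big]$.

This quantity is always $O(\sqrt m)$, and it is $O(me^{-\gamma n/m})$ when $|G_d|>\sqrt n$. By Lemmas A.1(d) and A.9(b) and Step 2, the total rise is at most $n^{3/4+o(1)}$. Some rounding does at least this well, and it uses two buckets. Divide by $n(n-1)$.

**Intervals.** The variables $H_c(\beta^*)$, for $c\in I$, are independent and identically distributed. They have mean $O(1)$ and variance $\Theta(n)$, and are asymptotically normal. Obtain $f'$ from $f^*$ by moving its folds within $I$ to the cards with the smallest $H_c(\beta^*)$. Whp
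$$\Phi(f',\beta^*)\le\Phi(f^*,\beta^*)-\gamma n^{3/2}.$$
Outside $I$ we have $\bar G(f')=\bar G(f^*)$. On $I$, (3) and (4) give $\bar G(f')\le O(1)$. Hence $(\beta-\beta^*)^\top\bar G(f')\le O(n)$. By Lemma A.1(a), the noise adds at most $\|\beta-\beta^*\|\,\|W\|\sqrt n=O(n^{11/8})$. Therefore
$$\Phi(f,\beta)\le\Phi(f',\beta)\le\Phi(f^*,\beta^*)-\tfrac12\gamma n^{3/2}.$$

By Hoeffding's inequality, whp $|\mathbf 1_J^\top W\beta^*|\le C\sqrt{n|J|\log n}$ for every interval $J$. If $g$ is constant on $k$ rank intervals, then $g-f^*$ is constant on at most $k+1$ intervals. By (4) and the Cauchy–Schwarz inequality,
$$\Phi(g,\beta^*)\ge\Phi(f^*,\beta^*)-O\big(n\sqrt{k\log n}\big).$$
For $k=o(n/\log n)$, this exceeds the equilibrium payoff $\Phi(f,\beta)$ by $\Omega(n^{3/2})$. Divide by $n(n-1)$. □
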